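# Plausible Screening by Interchanging Quantifiers: Short Proofs of Confidence, Consistency, and Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plausible screening uses known properties of a performance function to discard candidate solutions of a simulation model, including solutions that were never simulated. Eckman, Plumlee, and Nelson proved that the method and its linear-programming relaxation achieve confidence and consistency. We give a shorter, self-contained proof. Written in terms of a confidence region, the two methods differ only in the order of two quantifiers. Consistency then follows by passing to the limit in the defining inequalities, without Farkas' lemma or duality. The same description replaces the Fourier–Motzkin induction used to prove the relaxation tight for Lipschitz functions with a single formula. That formula also settles the convex case, which their preprint left unproved.

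## 1 Introduction

A simulation study often has more candidate solutions than its budget can cover. Subset-selection procedures [Gupta, 1965, Nelson et al., 2001] discard inferior solutions with a controlled probability of error, but they need data from every candidate. Building on Plumlee and Nelson [2018], Eckman et al. [2022] showed how properties such as convexity or Lipschitz continuity remove this requirement. Related work adds gradient estimators [Eckman et al., 2021] and estimated Lipschitz constants [Keslin et al., 2024]; Zhao et al. [2025] survey the area.

The main result of Eckman et al. [2022], stated as their Theorems 1–4, concerns two methods: Plausible Screening (PS) and Relaxed Plausible Screening (RPS). Both retain any acceptable solution with high probability (*confidence*). Both eventually discard any solution that noiseless data would rule out (*consistency*). The original proof compares two random enlargements of a polyhedron, applies Farkas' lemma to a noiseless and a noisy system, and studies the resulting dual programs. Their Theorem 8, which has the longest proof in that paper, shows that the methods coincide for Lipschitz minimization under the maximum-norm discrepancy. Throughout, we refer to the statements and numbering of their preprint.

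The closest later work is that of Zhao and Eckman [2026], who simulate every system and retain a system when a confidence region meets the set of configurations that make it acceptable. Our proof of Theorem 1 is their confidence argument, which is also essentially the original one. They further explain, informally, that consistency should follow when the region shrinks away from the closure of that set, and our proof of Theorem 2 makes this precise. These arguments concern exact intersection, so they do not give the consistency of RPS, which can retain a solution when the intersection is empty.

Our contribution is to treat RPS in the same way. PS asks for one point of the confidence region that satisfies every constraint, whereas RPS allows a different point for each constraint. It is then immediate that RPS retains whatever PS retains. As the region shrinks, all of these points approach the true performance vector, and it remains only to know that a limit of solvable linear systems with a fixed matrix is solvable. This fact is classical. Farkas' lemma is commonly deduced from it by a further separation argument [Kager, 2022], which we do not need. We prove the fact in one paragraph by the standard device of taking a solution of least norm. Beyond elementary linear algebra and analysis, the proofs use only the strong law of large numbers.

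Section 2 fixes the setting. Sections 3 and 4 state the guarantees for PS and RPS, keeping the original numbers for Theorems 1–4, and Section 5 compares the arguments. Complete proofs appear in the appendices.

## 2 Setting and Goals

This section recalls the framework of Eckman et al. [2022].

### 2.1 Simulation Data

Let $\mathcal X\subseteq\mathbb R^d$ be a set of solutions and $\mu\colon\mathcal X\to\mathbb R$ an unknown performance function. Only the solutions in $\mathsf X=\{x_1,\dots,x_k\}\subseteq\mathcal X$ are simulated. For a function $f$ on $\mathcal X$, write $f(\mathsf X)=(f(x_1),\dots,f(x_k))^\top$.

At $x_i$ we observe $n_i$ i.i.d. replications with mean $\mu(x_i)$. Outputs at different solutions may be dependent. Let $\mathsf n=(n_1,\dots,n_k)$, let $\widehat\mu$ be the vector of sample means, and let $\widehat\Sigma$ be the estimated covariance matrix. Its diagonal entries $\widehat\sigma_i^2$ are assumed positive with probability one. All limits in $\mathsf n$ are taken as $\min_i n_i\to\infty$, and $\|\cdot\|$ is the Euclidean norm.

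### 2.2 Acceptability and Functional Properties

The function $\mu$ is known to belong to a class $\mathscr M$. Each $f\in\mathscr M$ determines a set $\mathcal A(f)\subseteq\mathcal X$ of acceptable solutions, for example its minimizers. Define

$$
\mathsf M(x_0)=\{f(\mathsf X): f\in\mathscr M,\ x_0\in\mathcal A(f)\},
\qquad
\mathsf S(\mathsf X)=\{x_0\in\mathcal X:\mu(\mathsf X)\in\mathsf M(x_0)\}.
$$

Thus $\mathsf S(\mathsf X)$ consists of the solutions that exact knowledge of $\mu(\mathsf X)$ would not rule out. Taking $f=\mu$ shows that $\mathcal A(\mu)\subseteq\mathsf S(\mathsf X)$.

### 2.3 Statistical Guarantees

Let $\mathcal S_{\mathsf n}$ be a subset of $\mathcal X$ computed from the data, and let $\alpha\in[0,1]$.

**Definition 1 (Confidence)** *The subset $\mathcal S_{\mathsf n}$ achieves finite-sample confidence if $\mathbb P(x_0\in\mathcal S_{\mathsf n})\ge1-\alpha$ for all $\mu\in\mathscr M$ and $x_0\in\mathcal A(\mu)$ once $\min_i n_i$ is large enough. It achieves asymptotic confidence if $\liminf_{\mathsf n}\mathbb P(x_0\in\mathcal S_{\mathsf n})\ge1-\alpha$ for all such $\mu$ and $x_0$.*

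**Definition 2 ($\mathsf S(\mathsf X)$ consistency)** *The subset $\mathcal S_{\mathsf n}$ achieves $\mathsf S(\mathsf X)$ consistency if $\mathbb P(x_0\in\mathcal S_{\mathsf n})\to0$ for all $\mu\in\mathscr M$ and $x_0\notin\mathsf S(\mathsf X)$.*

## 3 Plausible Screening

### 3.1 The Confidence Region

The method is specified by a cutoff $\mathsf D\ge0$, which may depend on $\mathsf n$, and a discrepancy $d_{\mathsf n}$ that satisfies

(C1) $d_{\mathsf n}(\mathsf m,\widehat\mu,\widehat\Sigma)\ge0$ for all $\mathsf m\in\mathbb R^k$, with equality at $\mathsf m=\widehat\mu$.

It returns

$$
\mathcal S^{\rm PS}_{\mathsf n}=\Big\{x_0\in\mathcal X:\min_{\mathsf m\in\mathsf M(x_0)}d_{\mathsf n}(\mathsf m,\widehat\mu,\widehat\Sigma)\le\mathsf D\Big\}.
$$

As in the original, the minima and maxima in the definitions of the methods are taken to be attained. A minimum over the empty set is $+\infty$. In terms of the confidence region

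$$
\mathsf K_{\mathsf n}=\{\mathsf m\in\mathbb R^k:d_{\mathsf n}(\mathsf m,\widehat\mu,\widehat\Sigma)\le\mathsf D\},
$$

the definition reads

$$
x_0\in\mathcal S^{\rm PS}_{\mathsf n}\iff\mathsf K_{\mathsf n}\cap\mathsf M(x_0)\ne\emptyset. \tag{1}
$$

### 3.2 Guarantees for Plausible Screening

In this notation, the remaining conditions of Eckman et al. [2022] are the following, each required for all true means and covariances:

(C2) $\mathbb P(\mu(\mathsf X)\in\mathsf K_{\mathsf n})\ge1-\alpha$;

(C3) $\mathbb P(\mu(\mathsf X)\in\mathsf K_{\mathsf n})\to1-\alpha$;

(C4) $\max_{\mathsf m\in\mathsf K_{\mathsf n}}\|\mathsf m-\widehat\mu\|\to0$ with probability one.

**Theorem 1** *The subset $\mathcal S^{\rm PS}_{\mathsf n}$ achieves finite-sample confidence under (C2) and asymptotic confidence under (C3).*

**Theorem 2** *Suppose that each $\mathsf M(x_0)$ is closed, as is the case under Assumption 1 below. Under (C4), $\mathcal S^{\rm PS}_{\mathsf n}$ achieves $\mathsf S(\mathsf X)$ consistency.*

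**Remark 1** The original statement of Theorem 2 mentions only (C4), but its proof uses Assumption 1, which is stronger than closedness. Some such hypothesis is necessary, as the counterexample in Appendix C shows. For the four discrepancies proposed in the original, closedness is already implied by requiring the minimum to be attained for every value of $\widehat\mu$. Indeed, those discrepancies are continuous and vanish only at $\mathsf m=\widehat\mu$, so the minimum is not attained when $\widehat\mu$ lies in the closure of $\mathsf M(x_0)$ but outside $\mathsf M(x_0)$.

## 4 Relaxed Screening

### 4.1 Interchanging the Quantifiers

RPS is defined under the following assumption.

**Assumption 1** *For each $x_0\in\mathcal X$ there are $A\in\mathbb R^{p\times k}$, $C\in\mathbb R^{p\times q}$, and $b\in\mathbb R^p$ such that*

$$
\mathsf M(x_0)=\{\mathsf m\in\mathbb R^k: A\mathsf m+C\mathsf w\le b\text{ for some }\mathsf w\in\mathbb R^q\}.
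$$

Let $a_j^\top$ and $c_j^\top$ be the rows of $A$ and $C$. The subset $\mathcal S^{\rm RPS}_{\mathsf n}$ consists of those $x_0$ for which some $\mathsf w$ satisfies

$$
a_j^\top\widehat\mu+c_j^\top\mathsf w\le b_j+\max_{\mathsf m\in\mathsf K_{\mathsf n}}a_j^\top(\widehat\mu-\mathsf m),\qquad j=1,\dots,p.
$$

The term $a_j^\top\widehat\mu$ appears on both sides. Cancelling it, and writing out (1) for comparison, gives

$$
x_0\in\mathcal S^{\rm RPS}_{\mathsf n}\iff\exists\,\mathsf w\quad\forall j\quad\exists\,\mathsf m\in\mathsf K_{\mathsf n}:\quad a_j^\top\mathsf m+c_j^\top\mathsf w\le b_j, \tag{2}
$$

$$
x_0\in\mathcal S^{\rm PS}_{\mathsf n}\iff\exists\,\mathsf w\quad\exists\,\mathsf m\in\mathsf K_{\mathsf n}\quad\forall j:\quad a_j^\top\mathsf m+c_j^\top\mathsf w\le b_j. \tag{3}
$$

In particular, $\mathcal S^{\rm PS}_{\mathsf n}\subseteq\mathcal S^{\rm RPS}_{\mathsf n}$.

### 4.2 Guarantees for Relaxed Plausible Screening

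The vectors $\mathsf w$ in (2) need not converge as the sample sizes grow. The following classical lemma lets us pass to the limit nonetheless.

**Lemma 1** *Let $C\in\mathbb R^{p\times q}$ and let $r^t\to r$ in $\mathbb R^p$. If $C\mathsf w\le r^t$ is solvable for every $t$, then $C\mathsf w\le r$ is solvable.*

**Theorem 3** *The subset $\mathcal S^{\rm RPS}_{\mathsf n}$ achieves finite-sample confidence under (C2) and asymptotic confidence under (C3).*

**Theorem 4** *Under (C4), $\mathcal S^{\rm RPS}_{\mathsf n}$ achieves $\mathsf S(\mathsf X)$ consistency.*

Lemma 1 and Theorems 1–4 are proved in Appendix A.

### 4.3 Tightness of the Relaxation

Now let $\mathcal A(f)$ be the set of minimizers of $f$. Eckman et al. [2022] use the following two descriptions of $\mathsf M(x_0)$, in which $i$ and $j$ range over $1,\dots,k$.

**Example 1 (Lipschitz functions)** Let $\mathscr M$ be the class of $\gamma$-Lipschitz functions on $\mathcal X$. There is no variable $\mathsf w$, and the constraints are

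$$
\mathsf m_i-\mathsf m_j\le\gamma\min\{\|x_i-x_j\|,\|x_i-x_0\|\}. \tag{4}
$$

**Example 2 (Convex functions)** Let $\mathscr M$ be the class of functions having a subgradient at every point of $\mathcal X$. Here $\mathsf w=(\mathsf m_0,\xi_1,\dots,\xi_k)$, with $\mathsf m_0\in\mathbb R$ and $\xi_i\in\mathbb R^d$, and the constraints are

$$
\mathsf m_i+(x_j-x_i)^\top\xi_i\le\mathsf m_j,\qquad
\mathsf m_i+(x_0-x_i)^\top\xi_i\le\mathsf m_0,\qquad
\mathsf m_0\le\mathsf m_i. \tag{5}
$$

In these examples, the order of the quantifiers does not matter when $\mathsf K_{\mathsf n}$ is a box.

**Theorem 5** *In Examples 1 and 2, the discrepancy $d^\infty_{\mathsf n}(\mathsf m,\widehat\mu,\widehat\Sigma)=\max_i\sqrt{n_i}\,|\widehat\mu_i-\mathsf m_i|/\widehat\sigma_i$ gives $\mathcal S^{\rm PS}_{\mathsf n}=\mathcal S^{\rm RPS}_{\mathsf n}$ with probability one.*

The Lipschitz case is Theorem 8 of Eckman et al. [2022]. Their Remark 3 reports the convex case as an experimental observation that they could not prove, and we know of no earlier proof. Appendix B treats both cases together.

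## 5 Conclusions and Discussion

All four guarantees follow from the descriptions (1)–(3). Confidence holds because the confidence region contains $\mu(\mathsf X)$ with high probability, and consistency holds because the region shrinks to that point. Table 1 shows where the argument has changed. The proof of Theorem 1 was already short, and we claim no improvement to it. The original Theorems 5–7, which compare different representations and function classes, are neither used nor reproved here.

Table 1: Ingredients of the two sets of proofs.

| Result | Eckman et al. [2022] | This article |
|---|---|---|
| $\mathcal S^{\rm PS}_{\mathsf n}\subseteq\mathcal S^{\rm RPS}_{\mathsf n}$ | Two enlargements of $\mathsf M(x_0)$, a lemma, and a corollary | Order of quantifiers |
| Consistency of PS | Deduced from RPS, for polyhedra | Direct limit, for all closed sets |
| Consistency of RPS | Farkas' lemma (cited) and two dual programs | Direct limit, by Lemma 1 (proved) |
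| Lipschitz tightness | Fourier–Motzkin induction with a redundancy analysis | Formula (8) |
| Convex tightness | Observed numerically | Formula (8) |

The tightness argument relies on the function class being closed under pointwise maxima. It would be useful to know when RPS is exact for classes that lack this property, such as functions with Lipschitz gradients.

# Appendices

## A Proofs of the Statistical Guarantees

### A.1 Proof of Theorems 1 and 3

If $x_0\in\mathcal A(\mu)$, then $\mu(\mathsf X)\in\mathsf M(x_0)$. By (1), the event $\mu(\mathsf X)\in\mathsf K_{\mathsf n}$ therefore implies $\mathcal A(\mu)\subseteq\mathcal S^{\rm PS}_{\mathsf n}$. The probability of this event is at least $1-\alpha$ under (C2) and tends to $1-\alpha$ under (C3). This proves Theorem 1. Theorem 3 follows because $\mathcal S^{\rm PS}_{\mathsf n}\subseteq\mathcal S^{\rm RPS}_{\mathsf n}$ by (2) and (3). $\square$

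### A.2 Proof of Lemma 1

Let $\mathsf w^t$ be a point of least norm in the nonempty closed set $\{\mathsf w:C\mathsf w\le r^t\}$. After passing to a subsequence, the set $J$ of rows that hold with equality at $\mathsf w^t$ does not depend on $t$. Let $C_J$ be the submatrix formed by these rows, with $\ker C_J=\mathbb R^q$ if $J$ is empty. For $v\in\ker C_J$, the point $\mathsf w^t+sv$ is still a solution for all small $|s|$, so minimality gives $v^\top\mathsf w^t=0$. Thus every $\mathsf w^t$ lies in $(\ker C_J)^\perp$, on which $C_J$ is injective and so has a linear left inverse. Since $C_J\mathsf w^t=r^t_J$ converges, $\mathsf w^t$ converges too, and its limit satisfies $C\mathsf w\le r$. $\square$

### A.3 Proof of Theorems 2 and 4

Fix $x_0\in\mathcal X$ and any sequence of sample-size vectors with $\min_i n_i\to\infty$. By (C4) and the strong law of large numbers, with probability one,

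$$
\sup_{\mathsf m\in\mathsf K_{\mathsf n}}\|\mathsf m-\mu(\mathsf X)\|
\le\max_{\mathsf m\in\mathsf K_{\mathsf n}}\|\mathsf m-\widehat\mu\|+\|\widehat\mu-\mu(\mathsf X)\|\to0. \tag{6}
$$

Fix an outcome for which (6) holds, and suppose that $x_0$ is retained along an infinite subsequence, indexed by $t$. We show that $x_0\in\mathsf S(\mathsf X)$.

For PS, (1) supplies points of $\mathsf M(x_0)$ that converge to $\mu(\mathsf X)$ by (6). Since $\mathsf M(x_0)$ is closed, it contains $\mu(\mathsf X)$.

For RPS, (2) supplies vectors $\mathsf w^t$ and points $\mathsf m^{t,1},\dots,\mathsf m^{t,p}$ of the $t$th confidence region such that

$$
c_j^\top\mathsf w^t\le b_j-a_j^\top\mathsf m^{t,j},\qquad j=1,\dots,p.
$$

By (6), the right-hand sides converge to $b_j-a_j^\top\mu(\mathsf X)$. Lemma 1 gives a $\mathsf w$ with $C\mathsf w\le b-A\mu(\mathsf X)$, so again $\mu(\mathsf X)\in\mathsf M(x_0)$.

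Consequently, if $x_0\notin\mathsf S(\mathsf X)$, the indicator that $x_0$ is retained tends to zero with probability one. Its expectation tends to zero by bounded convergence.

Finally, Assumption 1 implies that $\mathsf M(x_0)$ is closed, as asserted in Theorem 2: for a convergent sequence $\mathsf m^t\in\mathsf M(x_0)$, apply Lemma 1 with $r^t=b-A\mathsf m^t$. $\square$

## B Tightness for the $d^\infty_{\mathsf n}$ Discrepancy

Theorem 5 follows from a deterministic statement. Its proof uses two familiar constructions: a maximum of cones [McShane, 1934] and a maximum of affine functions, as in Appendix A.2 of Eckman et al. [2022]. We anchor the pieces at the lower ends of given intervals and add a constant floor at the smallest upper end.

**Lemma 2** *In Example 1 or 2, let $B=\prod_{i=1}^k[\ell_i,u_i]$ with $\ell_i\le u_i$. Then $B$ meets $\mathsf M(x_0)$ if and only if there is a $\mathsf w$ for which each constraint, taken separately, is satisfied by some $\mathsf m\in B$.*

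### B.1 Proof of Lemma 2

Suppose that $f\in\mathscr M$ is minimized at $x_0$ and that $\mathsf m=f(\mathsf X)\in B$. In Example 1, (4) follows from the Lipschitz property and the inequality $f(x_i)-f(x_j)\le f(x_i)-f(x_0)$. In Example 2, (5) holds with $\mathsf m_0=f(x_0)$ and $\xi_i$ a subgradient of $f$ at $x_i$.

Conversely, suppose that for some $\mathsf w$ each constraint is satisfied by a point of $B$. Since every such point has $\ell_i\le\mathsf m_i\le u_i$ for all $i$, (4) gives

$$
\ell_i-u_j\le\gamma\min\{\|x_i-x_j\|,\|x_i-x_0\|\},
$$

whereas (5) gives

$$
\ell_i+(x_j-x_i)^\top\xi_i\le u_j,\qquad \ell_i+(x_0-x_i)^\top\xi_i\le\mathsf m_0\le u_j,
$$

in each case for all $i,j$. Put $g_i(x)=\ell_i-\gamma\|x-x_i\|$ in Example 1 and $g_i(x)=\ell_i+(x-x_i)^\top\xi_i$ in Example 2. With $u_*=\min_j u_j$, we have in both cases

$$
g_i(x_i)=\ell_i,\qquad g_i(x_j)\le u_j,\qquad g_i(x_0)\le u_*\qquad\text{for all }i,j. \tag{7}
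$$

Define

$$
f=\max\{u_*,g_1,\dots,g_k\}. \tag{8}
$$

Then $f\in\mathscr M$. Indeed, a finite maximum of $\gamma$-Lipschitz functions is $\gamma$-Lipschitz, and a finite maximum of affine functions has the slope of an active piece as a subgradient at each point. By (7), $f(x_0)=u_*$, so $x_0$ minimizes $f$. Also by (7), $\ell_j\le f(x_j)\le u_j$ for every $j$. Hence $f(\mathsf X)\in B\cap\mathsf M(x_0)$. $\square$

### B.2 Proof of Theorem 5

Taking $B$ to be a single point in Lemma 2 shows that (4) and (5) do describe $\mathsf M(x_0)$, so Assumption 1 holds. For $d^\infty_{\mathsf n}$, the region $\mathsf K_{\mathsf n}$ is the box with endpoints $\widehat\mu_i\pm\mathsf D\widehat\sigma_i/\sqrt{n_i}$. Taking $B=\mathsf K_{\mathsf n}$ in Lemma 2 shows that the right-hand sides of (1) and (2) are equivalent. $\square$

## C The Closedness Hypothesis in Theorem 2

Let $\mathcal X=\{0,1\}$, $\mathsf X=\{1\}$, $\mathscr M=\{f:f(0)>f(1)\}$, and $\mathcal A(f)=\{x:f(x)\le0\}$. Then $\mathsf M(0)=(-\infty,0)$. Take $\mu(0)=1$ and $\mu(1)=0$, so that $0\notin\mathsf S(\mathsf X)$, and let the $n$ outputs at solution $1$ be standard normal.

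Set $d_n(\mathsf m,\widehat\mu,\widehat\Sigma)=\lceil\sqrt n\,|\widehat\mu-\mathsf m|\rceil$ and $\mathsf D=2$. This discrepancy takes nonnegative integer values, so it attains its minimum on every nonempty set. The confidence region is $[\widehat\mu-2/\sqrt n,\ \widehat\mu+2/\sqrt n]$, and (C1) and (C4) hold. However, by (1),

$$
\mathbb P(0\in\mathcal S^{\rm PS}_n)=\mathbb P(\sqrt n\,\widehat\mu<2)>0.97\qquad\text{for every }n.
$$

Thus (C4) alone does not imply $\mathsf S(\mathsf X)$ consistency.
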